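\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Stability in Distribution of Contractive Regime-switching Jump Diffusions: Rough Switching Rates and the Role of Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns regime-switching jump diffusions whose switching rates depend roughly on the continuous state and whose noise may be arbitrarily degenerate. The coefficients are Lipschitz and smooth, the rates are bounded and uniformly irreducible, and the regimes contract on average. We ask how regular the rates must be for stability in distribution, and find that the answer depends on the jumps. Suppose that one regime contracts without the help of its jumps, or that the jumps do not depend on the regime, or that they have a continuously distributed amplitude that can turn this dependence off. Then Borel rates give exactly one invariant probability measure, and continuous rates give asymptotic stability in distribution. No modulus of continuity and no ellipticity or bracket condition is needed. For general jumps and rates bounded away from zero, the modulus $(\log(1/h))^{-\vartheta}$ is sufficient when $\vartheta>1/2$ and is not sufficient when $\vartheta<1/2$.

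\vskip 0.1 true in \noindent{\bf Key Words.} jump diffusion, state-dependent switching, degenerate noise, invariant measure, stability in distribution.

\vskip 0.1 true in \noindent{\bf Brief Title.} Jump Diffusions with Rough Switching Rates
\end{abstract}

\section{Introduction}
In many controlled and networked systems, the current state determines how quickly the configuration changes. This feedback often passes through thresholds, quantizers, or tables. The switching rates are then much less regular than the dynamics in any one configuration. Noise usually enters only a few coordinates, so it cannot be relied on to smooth out the irregularity. One would still like to know whether the system settles into a single statistical steady state.

Yang and Yin \cite{YY} studied the stability of switching jump diffusions. Their model allows the rate matrix $Q(x)$ to be merely bounded and Borel, and it allows the jumps to depend on the regime. Following \cite{BBG}, they derived stability in distribution from a contraction property of pairs of solutions. In the state-dependent case, however, their hypothesis forces $Q$ to be locally constant away from the origin; see Remark~\ref{rem:YY}. Their model thus raises the following question. If the regimes contract, does stability in distribution need any regularity of $Q$ beyond continuity, and do the jumps affect the answer?

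The closest results are of two kinds. Those based on contraction allow degenerate noise but use regularity of the rates to keep two switching processes together. In particular, the rates are Lipschitz in Bena\"im, Le Borgne, Malrieu, and Zitt \cite{BLMZ1}, in Cloez and Hairer \cite{CH}, and in the recent work \cite{ZZ}. Those based on minorization need little regularity of the rates, but they impose a bracket or full-rank condition; see \cite{BH,BLMZ2} and, for degenerate diffusions with continuous rates, Cheng \cite{Cheng}. Piecewise constant rates are treated in \cite{SWW}. Discrete time suggests that one of the two hypotheses is unavoidable. Using the example of Bramson and Kalikow \cite{BK}, Stenflo \cite{Sten} found two affine contractions which, when chosen with continuous positive probabilities, have several invariant measures.

We show that in continuous time both hypotheses can often be dropped. Consider a system with smooth Lipschitz coefficients and bounded, uniformly irreducible rates that contracts on average. Assume one of three conditions on the jumps: some regime contracts with its jumps removed; the jumps are the same in all regimes; or the regime dependence of the jumps disappears as a continuously distributed amplitude tends to zero. We prove that the invariant probability measure exists and is unique for Borel rates (Theorem~\ref{thm:unique}). For continuous rates, the system is asymptotically stable in distribution, with an explicit bound on the speed (Theorem~\ref{thm:stab}). For such systems this removes the Lipschitz condition on the rates in \cite{BLMZ1,CH}. The results cover systems without jumps, and also systems whose transition probabilities are all singular to the invariant measure.

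Some condition on the jumps is needed. For general jumps and rates bounded away from zero, the critical logarithmic modulus of continuity has exponent $1/2$ (Theorems~\ref{thm:dini} and \ref{thm:counter}). These two complementary results transfer the discrete-time threshold of Johansson and \"Oberg \cite{JO} and of Berger, Hoffman, and Sidoravicius \cite{BHS} to our setting.

Our main proof varies the holding times, as in \cite{BH,BLMZ2}, but does not require the resulting derivative to have full rank. We work with whatever maximal rank occurs, an idea familiar from the orbit theorem \cite{Sus}. It yields a distance $\rho$, possibly infinite, with two properties. Starting points at finite distance merge in total variation, and any two invariant measures can be coupled at finite distance.

Section~\ref{sec:form} describes the model and the assumptions. Section~\ref{sec:smooth} treats smooth dependence on the holding times and constructs $\rho$. Uniqueness of the invariant measure is proved in Section~\ref{sec:unique}, and stability in distribution is studied in Section~\ref{sec:dist}. Examples follow in Section~\ref{sec:exm}, and Section~\ref{sec:fur} lists what remains open.

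\section{Formulation}\label{sec:form}
A prime denotes transposition, and $|\cdot|$ is the Euclidean or trace norm. For probability measures, $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. The letters $K$ and $c$ stand for positive constants that may change between appearances. They do not depend on time or on initial data.

Let $\M=\{1,\dots,m\}$. Let $w$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson measure with intensity $\lambda\,dt\,\pi(d\gamma)$. Here $0<\lambda<\infty$, and $\pi$ is a probability measure on a standard Borel space $\Gamma$. We study the process $(X(t),\al(t))$ in $\rr^r\times\M$ satisfying
\begin{equation}\label{sde}
dX(t)=b(X(t),\al(t))dt+\sigma(X(t),\al(t))dw(t)+\int_\Gamma g(X(t^-),\al(t^-),\gamma)N(dt,d\gamma),
\end{equation}
in which $\al$ moves from $i$ to $j\ne i$ with intensity $q_{ij}(X(t))$. The rows of $Q(x)=(q_{ij}(x))$ sum to zero. Write $P_t$ for the transition semigroup, and put
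\begin{align*}
\psi(x,i,\gamma)&=x+g(x,i,\gamma),\\
\mathcal B_i(x,y)&=2(x-y)'(b(x,i)-b(y,i))+|\sigma(x,i)-\sigma(y,i)|^2 .
\end{align*}
The following three assumptions are in force throughout.

\begin{itemize}
\item[(A1)] The functions $b(\cdot,i)$ and $\sigma(\cdot,i)$ are $C^2$ with bounded first derivatives. The function $g$ is Borel and is $C^1$ in $x$. For some $L\in L^2(\pi)$, we have $|g(0,i,\gamma)|+\sup_x|\partial_xg(x,i,\gamma)|\le L(\gamma)$.

\item[(A2)] $Q$ is bounded and Borel. The rates $\underline q_{ij}=\inf_xq_{ij}(x)$, $i\ne j$, define an irreducible Markov chain.

\item[(A3)] There are $\beta_i\in\rr$, $\xi_i>0$, $p\in(0,1]$, and $\kappa>0$ such that for all $x,y,i$,
\begin{gather}
\mathcal B_i(x,y)+\lambda\int_\Gamma\big(|\psi(x,i,\gamma)-\psi(y,i,\gamma)|^2-|x-y|^2\big)\pi(d\gamma)\le2\beta_i|x-y|^2,\label{one}\\
\sum_jq_{ij}(x)\xi_j+p\beta_i\xi_i\le-\kappa\xi_i.\label{avg}
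\end{gather}
\end{itemize}

Condition (A2) is the recurrence assumption of \cite{CH}, together with boundedness. Condition (A3) is a standard form of contraction on average; compare \cite{CH,Shao}. If every $\beta_i<0$, then \eqref{avg} holds with $\xi_i=1$, but expanding regimes are also allowed. We label the regimes so that $\xi_1=\min_i\xi_i$. Then \eqref{avg} gives $p\beta_1\le-\kappa$.

The main results also require \emph{one} of the following conditions.

\begin{itemize}
\item[(J1)] For some $i\in\M$ and $\beta^*>0$, we have $\mathcal B_i(x,y)\le-2\beta^*|x-y|^2$ for all $x,y$.

\item[(J2)] $g(x,i,\gamma)$ does not depend on $i$.

\item[(J3)] The marks are $\gamma=(u,\eta)\in(0,1)\times\Gamma_0$, with $\pi=du\times\pi_0$. The function $g$ is $C^1$ in $(x,u)$ and satisfies
$\int_0^u|\partial_vg(x,i,v,\eta)|dv\le L(u,\eta)(1+|x|)$.
The limit of $g(x,i,u,\eta)$ as $u\downarrow0$ does not depend on $i$.
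\end{itemize}

Condition (J1) places no further restriction on $g$. It follows from (A3) when $g$ does not depend on $x$, and in particular when there are no jumps. Condition (J3) holds, for instance, if $g=g_0(x,i)\gamma$, where $g_0$ is a Lipschitz $C^1$ matrix function and $\gamma$ is a standard Gaussian vector: take $\eta=\gamma/|\gamma|$ and let $u$ be the quantile level of $|\gamma|$. Unless (J3) is assumed, we adjoin to the marks a uniform variable $u$ on which $g$ does not depend. Thus marks always have the form $(u,\eta)$, and (J2) becomes a special case of (J3).

\begin{defn}{\rm
As in \cite{YY}, the system is \emph{asymptotically stable in distribution} if there is a probability measure $\nu$ such that $P_t((x,i),\cdot)\to\nu$ weakly as $t\to\infty$, for every $(x,i)$.}
\end{defn}

\begin{rem}\label{rem:YY}{\rm
The hypothesis of \cite[Theorem 6.6]{YY} is $\wdt{\mathcal G}V\le-\wdt\beta V$, where $\wdt{\mathcal G}$ generates a coupled pair of solutions. The function $V$ equals $|x-y|^2$ when the regimes agree and $|x|^2+|y|^2$ otherwise. Two copies in regime $i$ separate at rate at least $|q_{ij}(x)-q_{ij}(y)|$, and the remaining terms of $\wdt{\mathcal G}V$ are at least $-K|x-y|^2$. Hence $|q_{ij}(x)-q_{ij}(y)|(|x|^2+|y|^2)\le K|x-y|^2$, and $Q$ has zero derivative at every $x\ne0$.}
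\end{rem}

We construct solutions by thinning. Fix $\Lambda>2\sup_{x,i}|q_{ii}(x)|$. Let $S_1<S_2<\cdots$ be an independent Poisson process of rate $\Lambda$, called the \emph{clock}. At time $S_n$, a fresh uniform variable is used to redraw the regime from row $\al(S_n^-)$ of the stochastic matrix $I+Q(X(S_n))/\Lambda$. Initial data are independent of all this noise. Two solutions are \emph{paired} if they share $w$, $N$, and the clock, but use independent uniform variables.

A \emph{schedule} is either the discrete component of a solution or the constant process $1$. For a schedule $\al$, let $\Phi^\al_t(y)$ solve \eqref{sde} with this $\al$ and initial value $y$. If $\al$ belongs to the solution $X$, then $X(t)=\Phi_t^\al(X(0))$. For other initial values, $\Phi^\al_t(y)$ simply follows the switches of $X$.

\begin{lem}\label{lem:basic}
{\rm(i)} For every schedule $\al$ and all points $y,y_0,\dots,y_n$,
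\begin{gather}
E\Big(\sum_{l=1}^n|\Phi^\al_t(y_l)-\Phi^\al_t(y_{l-1})|\Big)^p\le Ke^{-\kappa t}\Big(\sum_{l=1}^n|y_l-y_{l-1}|\Big)^p,\label{poly}\\
E|\Phi^\al_t(y)|^p\le Ke^{-\kappa t}|y|^p+K,\label{mom}
\end{gather}
where $K$ does not depend on $n$.

{\rm(ii)} $E|\Phi^1_t(x)-\Phi^1_t(y)|\le e^{\beta_1t}|x-y|$. The process $\Phi^1$ has an invariant law $\nu_1$ with finite first moment.

{\rm(iii)} There is $c_0>0$ such that any paired solutions satisfy $P\{\al(1)=\wdt\al(1)=1\}\ge c_0$.
\end{lem}

\para{Proof.} Put $M_l(t)=\exp(-\int_0^t\beta_{\al(s)}ds)|\Phi^\al_t(y_l)-\Phi^\al_t(y_{l-1})|$. By It\^o's formula and \eqref{one}, $M_l^2$ is a supermartingale. By Jensen's inequality, so are $M_l$ and $M=(\sum_lM_l)^p$. The process
\[R(t)=\xi_{\al(t)}\exp\Big(\kappa t+p\int_0^t\beta_{\al(s)}ds\Big)\]
is a supermartingale by \eqref{avg}, or by $p\beta_1\le-\kappa$ for the constant schedule. It has finite variation and no common jumps with $M$. Hence $d(MR)=M_-dR+R_-dM$, and $MR$ is a nonnegative supermartingale. This gives \eqref{poly}.

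Let $\mathcal L_i$ be the generator of regime $i$, including its jumps. Comparison with the origin in \eqref{one} gives $\mathcal L_i|y|^2\le2\beta_i|y|^2+K(1+|y|)$. By concavity, $V(y)=(1+|y|^2)^{p/2}$ satisfies $\mathcal L_iV\le p\beta_iV+K$. The drift of $\xi_{\al(t)}V(\Phi^\al_t(y))$ is therefore at most $K$ minus $\kappa$ times its value. This proves \eqref{mom}.

The inequality in (ii) follows from the supermartingale property of $M_l$. The contraction principle in the first Wasserstein distance then gives $\nu_1$. For (iii), consider the event that the clock has exactly $m$ points in $[0,1]$. Each redraw follows a prescribed edge with probability at least $\underline q_{ij}/\Lambda$ and stays put with probability at least $1/2$. By (A2), both regimes can be led to $1$ and kept there. \qed

\section{Smooth Dependence on Holding Times}\label{sec:smooth}
A diffusion path is not differentiable in time. Its endpoint does become differentiable in the holding time if the Brownian motion is rescaled along with the interval.

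\begin{lem}\label{lem:F}
Let $B$ be a Brownian motion on $[0,1]$, and for $a\in\rr$ let
\[dY^{x,a}(v)=a^2b(Y^{x,a}(v),i)dv+a\sigma(Y^{x,a}(v),i)dB(v),\qquad Y^{x,a}(0)=x.\]
Then $F_i(x,a)=Y^{x,a}(1)$ has a version that is $C^1$ on $\rr^{r+1}$, with $F_i(x,0)=x$. For $|a|\le A$, we have $E|\partial_aF_i(x,a)|\le K_A(1+|x|)$.
\end{lem}

\para{Proof.} For $n\ge2$ and $|a|,|\tilde a|\le A$, the Burkholder and Gronwall inequalities give
\[E\sup_{v\le1}|Y^{x,a}(v)-Y^{\tilde x,\tilde a}(v)|^n\le K_{n,A}\big(|x-\tilde x|+(1+|x|)|a-\tilde a|\big)^n.\]
By Kolmogorov's criterion, $Y$ has a version continuous in $(x,a,v)$. Regard $a$ as a constant coordinate, and cut off the coefficients outside a large ball. An equation with compactly supported $C^2$ coefficients has a solution that is $C^1$ in the initial data \cite[Theorem 4.6.5]{Kun}. Almost surely, the paths issued from a bounded set of $(x,a)$ stay in some ball, and so they agree with those of a truncated equation. Thus $F_i$ is $C^1$. The derivative bound follows from the display and Fatou's lemma. \qed

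\medskip
For each $i$, consider two random maps:
\[
{\sf D}_i:\ (x,s)\mapsto F_i(x,\sqrt s),\quad s>0;\qquad
{\sf J}_i:\ (x,u)\mapsto\psi(x,i,u,\eta),\quad 0<u<1,
\]
where $\eta$ has law $\pi_0$. Each takes values in a separable metric space of $C^1$ maps, with locally uniform convergence of the maps and their first derivatives. A \emph{letter} of type ${\sf D}_i$ or ${\sf J}_i$ is a point in the support of the corresponding law. A \emph{word} is a finite sequence of letters $f_1,\dots,f_n$. It defines the map
\[G(x,\theta)=f_n(\cdots f_2(f_1(x,\theta_1),\theta_2)\cdots,\theta_n).\]
The empty word defines the identity.

Words describe the dynamics as follows. Fix $t$, and condition on the times of the points of $N$ and of the clock. These times cut $[0,t]$ into intervals. On an interval $[t_0,t_0+s]$ in regime $i$, the motion is $F_i(\cdot,\sqrt s)$, computed from the Brownian motion $s^{-1/2}(w(t_0+sv)-w(t_0))$. Each such Brownian motion, and each mark, is independent of everything preceding it, including the current regime. Hence $\Phi^\al_t$ has a version $G(\cdot,\theta)$ in which $G$ is almost surely a word. The vector $\theta$ lists the interval lengths and the variables $u$. We always use this version.

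Let $\A$ be the closure of the set of all points $G(x,\theta)$ with $x\in\supp\nu_1$. Every word maps $\A$ into itself, so $\Phi^\al_t$ does too. Define
\[k=\max\{\rank\partial_\theta G(x,\theta):\ x\in\A,\ G\text{ a word},\ \theta\text{ a parameter of }G\}\le r.\]

\begin{defn}{\rm
For $x\in\A$, let $H(x)$ be the set of $v\in\rr^r$ such that
\begin{equation}\label{hor}
\rank\big[\partial_xG(x,\theta)v,\ \partial_\theta G(x,\theta)\big]\le k\quad\text{for all words $G$ and all $\theta$}.
\end{equation}
A Lipschitz curve $\zeta$ in $\A$ is \emph{horizontal} if $\dot\zeta\in H(\zeta)$ almost everywhere. Let $\rho(x,y)\in[0,\infty]$ be the infimum of the lengths of horizontal curves from $x$ to $y$.}
\end{defn}

\begin{lem}\label{lem:rho}
{\rm(i)} Each $H(x)$ is a linear subspace, and $\{(x,v):x\in\A,\ v\in H(x)\}$ is closed.

{\rm(ii)} For a letter $f$, each map $f(\cdot,s)$ takes horizontal curves to horizontal curves. For $x\in\A$, the curve $s\mapsto f(x,s)$ is horizontal on compact intervals.

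{\rm(iii)} The function $\rho$ is symmetric, satisfies the triangle inequality, and is lower semicontinuous on $\A\times\A$. Moreover, $\rho(x,y)\ge|x-y|$.
\end{lem}

\para{Proof.} If $\rank\partial_\theta G(x,\theta)<k$, condition \eqref{hor} is void for this $(G,\theta)$. Otherwise it says that $\partial_xG\,v$ lies in the range of $\partial_\theta G$, which is a linear condition. An upper bound on a rank is a closed condition. This proves (i).

Let $\wdt G$ be the word consisting of $f$ followed by $G$. Consider the matrix in \eqref{hor} for $G$ at the point $f(x,s)$. With the vector $\partial_xf(x,s)v$, it is a submatrix of the corresponding matrix for $\wdt G$ at $(x,v)$. With the vector $\partial_sf(x,s)$, it is the parameter derivative of $\wdt G$ at $x$. For $v\in H(x)$, both matrices have rank at most $k$. This proves (ii).

In (iii), only semicontinuity needs proof. Take horizontal curves $\zeta_n$ of bounded length whose endpoints converge, and parametrize them on $[0,1]$ at constant speed. Along a subsequence, $\zeta_n\to\zeta$ uniformly and $\dot\zeta_n\to\dot\zeta$ weakly in $L^2$. By (i), the distance from $\dot\zeta_n(s)$ to the subspace $H(\zeta(s))$ tends to zero for almost every $s$. By Mazur's lemma, convex combinations of the tails of $(\dot\zeta_n)$ converge to $\dot\zeta$ almost everywhere. Thus $\zeta$ is horizontal. Since length is lower semicontinuous, so is $\rho$. \qed

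\medskip
The next lemma is the only place where the conditions on the jumps enter directly.

\begin{lem}\label{lem:link}
{\rm(i)} For $x\in\A$ and $0\le a\le A$, we have $E\rho(x,F_i(x,a))\le K_A(1+|x|)$.

{\rm(ii)} Assume one of {\rm(J1)--(J3)}. For $\pi$-almost every $\gamma$, all $x\in\A$, and all $i,j$,
\[\rho(\psi(x,i,\gamma),\psi(x,j,\gamma))\le K(1+L(\gamma))(1+|x|).\]
\end{lem}

\para{Proof.} Lemma~\ref{lem:rho}(ii) gives $\rho(F_i(x,\e),F_i(x,a))\le\int_0^a|\partial_vF_i(x,v)|dv$ for $0<\e<a$. Let $\e\downarrow0$, and use semicontinuity and Lemma~\ref{lem:F}. This proves (i).

Under (J3), and hence under (J2), the same argument applies to $v\mapsto\psi(x,i,v,\eta)$. It puts $\psi(x,i,u,\eta)$ within $\rho$-distance $L(u,\eta)(1+|x|)$ of the limit at $v=0$. This limit is common to all regimes, so (ii) follows.

Under (J1) we use backward iteration, as in \cite{DF}. Let $\phi_1,\phi_2,\dots$ be independent copies of $F_i(\cdot,1)$, where $i$ is the regime in (J1). Then $E|\phi_1(x)-\phi_1(y)|\le e^{-\beta^*}|x-y|$. Applying this to polygons inscribed in a horizontal curve gives the same inequality for $\rho$. For $x,y\in\A$, put $x_n=\phi_1\circ\cdots\circ\phi_n(x)$, and define $y_n$ likewise. By independence and (i),
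\[E\rho(x_n,x_{n+1})\le Ke^{-\beta^*n}(1+|x|),\qquad E|x_n-y_n|\le e^{-\beta^*n}|x-y|.\]
So $x_n$ and $y_n$ converge almost surely to a common point $x_\infty\in\A$. By semicontinuity, $\rho(x,x_\infty)\le\sum_{n\ge0}\rho(x_n,x_{n+1})$, and similarly for $y$. Taking expectations gives
\[\rho(x,y)\le K(1+|x|+|y|)\quad\text{for all }x,y\in\A.\]
Since $|\psi(x,i,\gamma)|\le(1+L(\gamma))(1+|x|)$, assertion (ii) follows. \qed

\medskip
For $x,y\in\A$, set
\[U(x,y)=1+\rho(x,y)^p+|x|^p+|y|^p.\]
This function is lower semicontinuous and satisfies the triangle inequality. We also regard it as a function of two points of $\A\times\M$.

\begin{lem}\label{lem:drift}
Assume one of {\rm(J1)--(J3)}. There are $K_1,c_1>0$ with the following property. If each of $\al,\wdt\al$ is the constant schedule or comes from one of two paired solutions, then
\[EU(\Phi^\al_t(x),\Phi^{\wdt\al}_t(y))\le K_1e^{-c_1t}U(x,y)+K_1,\qquad x,y\in\A,\ t\ge0.\]
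\end{lem}

\para{Proof.} The image under $\Phi^\al_t$ of a horizontal curve is horizontal. Apply \eqref{poly} along its dyadic partitions and use monotone convergence. This gives
\begin{equation}\label{rhoc}
E\rho(\Phi^\al_t(x),\Phi^\al_t(y))^p\le Ke^{-\kappa t}\rho(x,y)^p.
\end{equation}
We next claim that
\begin{equation}\label{rhos}
E\rho(\Phi^\al_t(y),\Phi^{\wdt\al}_t(y))\le K_T(1+|y|),\qquad t\le T.
\end{equation}
Condition on the times of the points of $N$ and of the clock, and let $n$ be their number in $[0,t]$. Both maps consist of at most $2n+1$ letters, with diffusion and jump letters in the same places. Let $x_l,y_l$ be the two positions after $l$ letters. Across a diffusion letter,
\[\rho(x_{l+1},y_{l+1})\le\rho(x_{l+1},x_l)+\rho(x_l,y_l)+\rho(y_l,y_{l+1}).\]
A jump letter multiplies lengths by at most $1+L(\gamma)$. Across such a letter, Lemma~\ref{lem:link}(ii) therefore gives
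\[\rho(x_{l+1},y_{l+1})\le(1+L(\gamma))\big(\rho(x_l,y_l)+K(1+|y_l|)\big).\]
By Lemma~\ref{lem:link}(i) and (A1), each letter multiplies the conditional mean of $1+|x_l|+|y_l|+\rho(x_l,y_l)$ by at most a constant depending on $T$. The Poisson variable $n$ has all exponential moments, so \eqref{rhos} follows.

Choose $t_0$ so that the factor $Ke^{-\kappa t_0}$ in \eqref{rhoc} is at most $1/2$. Let $\mathcal E(t)=E\rho(\Phi^\al_t(x),\Phi^{\wdt\al}_t(y))^p$. Apply \eqref{rhoc} and \eqref{rhos} conditionally on the past at time $t$, and then use \eqref{mom}. For $s\le t_0$ we obtain
\[\mathcal E(t+s)\le Ke^{-\kappa s}\mathcal E(t)+K_{t_0}(1+e^{-\kappa t}|y|^p),\]
with $K$ as in \eqref{rhoc}. Iteration gives $\mathcal E(t)\le Ke^{-ct}U(x,y)+K$. The other terms of $U$ are controlled by \eqref{mom}. \qed

\section{Uniqueness of the Invariant Measure}\label{sec:unique}
We first show that, near a suitable point, initial values that are close for $\rho$ have overlapping transition probabilities. The common part may depend on the initial values and may be singular.

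\begin{lem}\label{lem:local}
There are $x^*\in\supp\nu_1$ and $T^*,\delta,\e^*>0$ such that
\[\tv{P_{T^*}((x,1),\cdot)-P_{T^*}((y,1),\cdot)}\le1-\e^*\]
whenever $x,y\in\A$, $|x-x^*|<\delta$, and $\rho(x,y)<\delta$.
\end{lem}

\para{Proof.} If $k=0$, the empty word in \eqref{hor} gives $H(x)=\{0\}$. Then $x=y$, and there is nothing to prove. Assume $k\ge1$. For a parameter vector $\theta$, let $\tau(\theta)$ be the sum of the coordinates belonging to diffusion letters. It is the total elapsed time.

\emph{Step 1: maximal rank at fixed total time.} The rank $k$ is attained at some point of $\A$, and the same word has rank at least $k$ nearby. By the definition of $\A$ and concatenation, there are $x^*\in\supp\nu_1$, a word $G_0$, and $\theta^0$ with $\rank\partial_\theta G_0(x^*,\theta^0)=k$.

We compensate changes in total time by adjusting a holding time in the remote past. Take a letter $f$ of type ${\sf D}_1$, and set $y_0=f(x^*,1)$ and $v_0=\partial_sf(x^*,1)$. By Lemma~\ref{lem:basic}(ii), $\Phi^1_t(y_0)$ converges in law to $\nu_1$. By the same lemma and Fatou's lemma, $E|\partial_x\Phi^1_t(y_0)v_0|\to0$. Hence there are a word $W$ and a parameter $\theta^W$ for which $\bar y=W(y_0,\theta^W)$ is as close to $x^*$ as we wish, and $\bar v=\partial_xW(y_0,\theta^W)v_0$ is as small as we wish.

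Form the word consisting of $f$, then $W$, then $G_0$, with parameter $(1,\theta^W,\theta^0)$. For a variation $e$ of $\theta^0$, the vector $(-\tau(e),0,e)$ belongs to $\ker\tau$. The parameter derivative at $x^*$ sends it to
\[\partial_\theta G_0(\bar y,\theta^0)e-\tau(e)\,\partial_xG_0(\bar y,\theta^0)\bar v.\]
This map of $e$ is a small perturbation of $\partial_\theta G_0(x^*,\theta^0)$. Thus the parameter derivative of the new word has rank $k$ on $\ker\tau$.

\emph{Step 2: a word that the process can follow.} Call a word \emph{feasible} if it satisfies three conditions:
\begin{itemize}
\item it starts with type ${\sf D}_1$ and ends with a diffusion letter;
\item each letter of type ${\sf J}_i$ stands between two letters of type ${\sf D}_i$;
\item if type ${\sf D}_j$ immediately follows type ${\sf D}_i$, then $i=j$ or $\underline q_{ij}>0$.
\end{itemize}
By (A2), any word becomes feasible after inserting diffusion letters. By Lemma~\ref{lem:F}, there are letters of each type ${\sf D}_i$ that tend to the identity locally in $C^1$ as $s\downarrow0$. Inserting these with small parameters preserves the rank found in Step~1. We obtain a feasible word $G$ and a parameter $\theta^*$ such that $\partial_\theta G(x^*,\theta^*)$ has rank $k$ on $\ker\tau$.

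Let $T^*=\tau(\theta^*)$, and let $\Theta$ be the set of parameters with $\tau(\theta)=T^*$. Let $j^*$ be the regime of the last letter. Let $\mathbf G$ be a word of independent random maps of the same types as the letters of $G$. Then
\begin{equation}\label{lower}
P_{T^*}((x,1),A\times\{j^*\})\ge c\,E\int_\Theta I_A(\mathbf G(x,\theta))d\theta
\end{equation}
for all $x$ and all Borel sets $A$. Indeed, with positive probability, the points of $N$ and of the clock in $[0,T^*]$ have the number and order prescribed by $G$. Given this event, $\theta$ is uniform on $\Theta$ and independent of the random maps. Each redraw selects the prescribed regime with conditional probability bounded below.

\emph{Step 3: the common part.} Choose affine coordinates $(a,\bar a)$ on $\Theta$, centered at $\theta^*$ and with $a\in\rr^k$, and a $k\times r$ matrix $\Pi$ such that $\Pi\partial_aG(x^*,\theta^*)=I$. For some $\varsigma,K_2>0$,
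\[|\Pi\partial_aG-I|<1/2,\quad|\Pi\partial_xG|<K_2\qquad\text{when }|x-x^*|,|a|,|\bar a|\le\varsigma.\]
These are open conditions on the letters, and the letters lie in the supports of their laws. So with positive probability, $\mathbf G$ is a word satisfying the same bounds. Fix such a realization, and fix $|\bar a|<\varsigma$.

The map $\Upsilon_x(a)=\Pi\mathbf G(x,a,\bar a)$ is a diffeomorphism of $\{|a|<\varsigma\}$ onto its image. Its Jacobian is at most $(3/2)^k$, and its image contains the open ball of radius $\varsigma/2$ about $\Upsilon_x(0)$. Put $\delta=\min\{\varsigma/2,\varsigma/(8K_2)\}$. For $|x-x^*|<2\delta$, the image contains the open ball $O$ of radius $\varsigma/4$ about $\Upsilon_{x^*}(0)$. Thus
\[\Psi(x,o)=\mathbf G(x,\Upsilon_x^{-1}(o),\bar a),\qquad|x-x^*|<2\delta,\ o\in O,\]
is a $C^1$ map with $\Pi\Psi(x,o)=o$.

Let $x\in\A$ lie in this ball, and let $v\in H(x)$. The matrix $\partial_a\mathbf G$ has rank $k$, so \eqref{hor} puts $\partial_x\mathbf G\,v$ in its range. Therefore $\partial_x\Psi\,v$ also lies in this range. The matrix $\Pi$ is injective on the range, while $\Pi\partial_x\Psi\,v=0$. Hence $\partial_x\Psi\,v=0$. It follows that $\Psi(\cdot,o)$ is constant along horizontal curves in the ball.

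For $x,y$ as in the statement, a horizontal curve of length less than $\delta$ joins them inside the ball. So $\Psi(x,\cdot)=\Psi(y,\cdot)$. A change of variables gives, for both $\tilde x=x$ and $\tilde x=y$,
\[\int_{|a|<\varsigma}I_A(\mathbf G(\tilde x,a,\bar a))da\ge(2/3)^k\int_OI_A(\Psi(x,o))do.\]
Integrate over $\bar a$ and over the chosen realizations, and use \eqref{lower}. The two transition probabilities dominate a common measure whose mass is positive and independent of $x,y$. \qed

\begin{lem}\label{lem:small}
Assume one of {\rm(J1)--(J3)}. For every $R$, there are $T$ and $\e\in(0,1)$ such that
$\tv{P_t(z,\cdot)-P_t(\tilde z,\cdot)}\le1-\e$
for all $t\ge T$ and all $z,\tilde z\in\A\times\M$ with $U(z,\tilde z)\le R$.
\end{lem}

\para{Proof.} Run paired solutions from $z$ and $\tilde z$. By Lemmas~\ref{lem:basic}(iii) and \ref{lem:drift} and Markov's inequality, there is $R_1$ such that, with probability at least $c_0/2$, both regimes at time $1$ equal $1$ and the positions $x,y$ satisfy $U(x,y)\le R_1$.

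With probability $e^{-\Lambda t_1}$, independently of $w$ and $N$, the clock has no point in the next $t_1$ units of time. Both positions then move by $\Phi^1$. Compare $\Phi^1_{t_1}(x)$ with a trajectory started from $\nu_1$, using Lemma~\ref{lem:basic}(ii), and apply \eqref{rhoc}. For $t_1$ large, uniformly over such $x,y$,
\[P\{|\Phi^1_{t_1}(x)-x^*|<\delta,\ \rho(\Phi^1_{t_1}(x),\Phi^1_{t_1}(y))<\delta\}\ge\tfrac12\nu_1\{v:|v-x^*|<\delta/2\}>0.\]
Lemma~\ref{lem:local} now gives the assertion at $T=1+t_1+T^*$. The total variation distance does not increase afterwards. \qed

\begin{thm}\label{thm:merge}
Assume {\rm(A1)--(A3)} and one of {\rm(J1)--(J3)}. Then
\[\tv{P_t(z,\cdot)-P_t(\tilde z,\cdot)}\le Ke^{-ct}U(z,\tilde z),\qquad z,\tilde z\in\A\times\M.\]
\end{thm}

\para{Proof.} We adapt the proof of Harris' theorem in \cite{HM} to the two-point function $U$. Take $T,\e$ from Lemma~\ref{lem:small} with $R=4K_1$. Enlarge $T$ so that $K_1e^{-c_1T}\le1/4$, and put $\delta_0=\e/(4K_1)$. For bounded Borel $f$ on $\A\times\M$, define
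\[[f]=\sup_{U(z,\tilde z)<\infty}\frac{|f(z)-f(\tilde z)|}{1+\delta_0U(z,\tilde z)}.\]
Suppose $[f]\le1$ and $U_0=U(z,\tilde z)<\infty$. By Lemma~\ref{lem:drift}, the measures $\mu=P_T(z,\cdot)$ and $\tilde\mu=P_T(\tilde z,\cdot)$ have a coupling $\Xi$ with $\int U\,d\Xi\le U_0/4+K_1$. If $U_0>R$, then
\[|\mu f-\tilde\mu f|\le1+\delta_0U_0/2\le\frac{1+\delta_0R/2}{1+\delta_0R}\,(1+\delta_0U_0).\]

If $U_0\le R$, choose a measure $\chi\le\frac12(\mu\wedge\tilde\mu)$ of mass $\e/2$. Let $\Xi_1$ be $\Xi$ weighted by $d\chi/d\tilde\mu$ in the second variable. Let $\Xi_2$ be $\Xi$ weighted by $d\chi/d\mu$ in the first variable. Then $\Xi_1+\Xi_2\le\Xi$. The second marginal of $\Xi_1$ and the first marginal of $\Xi_2$ both equal $\chi$. Glue the two measures along $\chi$ and discard the middle variable, obtaining $\Xi_{12}$. The positive measure
\[\Xi^*=\Xi-\Xi_1-\Xi_2+\Xi_{12}\]
has marginals $\mu-\chi$ and $\tilde\mu-\chi$. The triangle inequality gives $\int U\,d\Xi^*\le\int U\,d\Xi$. Hence
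\[|\mu f-\tilde\mu f|\le1-\e/2+\delta_0(U_0/4+K_1)\le(1-\e/4)(1+\delta_0U_0).\]

The two cases show that $P_T$ is a strict contraction for $[\,\cdot\,]$. Since $[P_sI_A]\le1$ for all $s$ and all Borel sets $A$, iteration proves the theorem. \qed

\medskip
We now reach initial values outside $\A$, or at infinite distance, by a comparison in the spirit of asymptotic coupling \cite{HMS}. Let $(X,\al)$ be any solution, and let $Y_0$ be an initial value with law $\nu_1$. Set
\[\wdh X(t)=\Phi^\al_t(Y_0),\qquad Y(t)=\Phi^1_t(Y_0).\]
Both processes stay in $\A$, and $Y(t)$ has law $\nu_1$. Applying Lemma~\ref{lem:drift} and \eqref{poly} conditionally on the initial data gives
\begin{equation}\label{shadow}
\sup_{t\ge0}EU(\wdh X(t),Y(t))\le K,\qquad|X(t)-\wdh X(t)|\to0\ \text{ in probability}.
\end{equation}

\begin{thm}\label{thm:unique}
Assume {\rm(A1)--(A3)} and one of {\rm(J1)--(J3)}; the rates need only be Borel. Then there is exactly one invariant probability measure $\nu$. For each $i$,
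\begin{equation}\label{tvnu}
\tv{(\nu_1\times\delta_i)P_t-\nu}\le Ke^{-ct}.
\end{equation}
\end{thm}

\para{Proof.} Let $\mu_t=(\nu_1\times\delta_1)P_t$. Take $X(0)=Y_0$ and $\al(0)=1$, so that $X=\wdh X$. By \eqref{shadow}, for every $s$ the measures $\mu_s$ and $\mu_0$ have a coupling with $EU\le K$. Theorem~\ref{thm:merge} gives $\tv{\mu_{t+s}-\mu_t}\le Ke^{-ct}$. Thus $\mu_t$ converges in total variation to a probability measure $\nu$. This measure is invariant because $P_s$ is continuous for total variation. We have proved \eqref{tvnu} for $i=1$, and Theorem~\ref{thm:merge} extends it to all $i$.

Let $\mu$ be any invariant probability measure, and start $(X,\al)$ from $\mu$. By \eqref{shadow}, the laws of $(\wdh X(t),\al(t),Y(t))$ on the closed set $\A\times\M\times\A$ are tight. Every limit point as $t\to\infty$ is a coupling of $\mu$ and $\nu_1$. Since $U$ is lower semicontinuous, this coupling satisfies $EU\le K$. Theorem~\ref{thm:merge} gives
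\[\tv{\mu-\mu_t}=\tv{\mu P_t-\mu_0P_t}\le Ke^{-ct}.\]
Therefore $\mu=\nu$. \qed

\section{Stability in Distribution}\label{sec:dist}
Write $\omega(h)=\sup_{|x-y|\le h}|Q(x)-Q(y)|$. By a \emph{test function} we mean a function $f$ on $\rr^r\times\M$ with $|f|\le1$ and Lipschitz constant at most $1$ in $x$. Such functions determine weak convergence.

\subsection{Continuous Rates}

\begin{thm}\label{thm:stab}
Assume {\rm(A1)--(A3)} and one of {\rm(J1)--(J3)}. If $Q$ is continuous, the system is asymptotically stable in distribution. Moreover, for every test function $f$,
\begin{equation}\label{rate}
|P_tf(x,i)-\nu f|\le K(1+|x|^p)e^{-ct}+K\omega(e^{-ct}).
\end{equation}
\end{thm}

\para{Proof.} Start $(X,\al)$ at $(x,i)$, and let $\wdh X$ be as above. By \eqref{poly},
\begin{equation}\label{close}
E|X(t)-\wdh X(t)|^p\le K(1+|x|^p)e^{-\kappa t}.
\end{equation}
Since $\min\{2,h\}\le2h^p$, this bounds $|P_tf(x,i)-Ef(\wdh X(t),\al(t))|$ up to a factor $2$. In view of \eqref{tvnu}, it remains to estimate
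\[D(t)=Ef(\wdh X(t),\al(t))-(\nu_1\times\delta_i)P_tf.\]

Put $S_0=0$. Let $Z_n$ agree with $(\wdh X,\al)$ up to and including time $S_n$, and evolve as a solution afterwards. Then $Z_0$ is a solution started from $\nu_1\times\delta_i$, while $Z_n(t)=(\wdh X(t),\al(t))$ once $S_n>t$. The laws of $Z_n$ and $Z_{n-1}$ differ only through the $n$th redraw. There $Z_n$ uses $Q(X(S_n))$, and $Z_{n-1}$ uses $Q(\wdh X(S_n))$. Apply the Markov property at $S_n$, sum over $n$, and use the intensity $\Lambda\,ds$ of the clock. We obtain
\[D(t)=E\int_0^t\sum_j\big[q_{\al(s)j}(X(s))-q_{\al(s)j}(\wdh X(s))\big]P_{t-s}f(\wdh X(s),j)\,ds.\]
The brackets sum to zero over $j$. For $y\in\A$, Theorem~\ref{thm:merge} bounds the oscillation of $j\mapsto P_{t-s}f(y,j)$ by
\[\min\{2,Ke^{-c(t-s)}(1+|y|^p)\}\le Ke^{-c(t-s)/2}(1+|y|^p)^{1/2}.\]
The Cauchy--Schwarz inequality and \eqref{shadow} now yield
\[|D(t)|\le K\int_0^te^{-c(t-s)/2}\Delta(s)ds,\qquad\Delta(s)=\big(E|Q(X(s))-Q(\wdh X(s))|^2\big)^{1/2}.\]
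The family $\wdh X(s)$ is tight, $X(s)-\wdh X(s)\to0$ in probability, and $Q$ is bounded and continuous. Hence $\Delta(s)\to0$, so $D(t)\to0$. This proves stability in distribution.

Finally, \eqref{close} and Markov's inequality give
$\Delta(s)\le\omega(e^{-\kappa s/2})+K(1+|x|^p)e^{-\kappa s/4}$.
Splitting the last integral at $t/2$ proves \eqref{rate}. \qed

\subsection{General Jumps}
We now drop (J1)--(J3). The first result is the analogue of the square summability criterion of \cite{JO}. It covers $\omega(h)=O((\log(1/h))^{-\vartheta})$ for every $\vartheta>1/2$.

\begin{thm}\label{thm:dini}
Assume {\rm(A1)--(A3)}, $\underline q_{ij}>0$ for all $i\ne j$, and $\int_0^1\omega(h)^2h^{-1}dh<\infty$. Then the system is asymptotically stable in distribution.
\end{thm}

\para{Proof.} Let $|x-y|\le h\le1$. Compare the joint laws on $[0,t]$ of $w$, $N$, the clock, and $\al$ for the initial values $(x,i)$ and $(y,i)$. These laws differ only in the redraw probabilities, which are all bounded below. By the chain rule, the relative entropy of the first law with respect to the second is at most
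\[K\int_0^tE|Q(\Phi^\al_s(x))-Q(\Phi^\al_s(y))|^2ds,\]
with the expectation taken under the first law. By \eqref{poly}, the two positions are farther apart than $\sqrt h\,e^{-\kappa s/2}$ with probability at most $Kh^{p/2}e^{-\kappa s/2}$. Thus the entropy is at most
\[K\int_0^{\sqrt h}\omega(v)^2\frac{dv}v+Kh^{p/2}.\]
Under the second law, $(\Phi^\al_t(y),\al(t))$ has distribution $P_t((y,i),\cdot)$. Pinsker's inequality and \eqref{poly} show that, for every test function,
\begin{equation}\label{equi}
\sup_{t\ge0}|P_tf(x,i)-P_tf(y,i)|\le\e(h),\qquad\text{where }\e(h)\to0\text{ as }h\to0.
\end{equation}
In particular, $P_t$ is Feller. By \eqref{mom} and the Krylov--Bogoliubov argument, it has an invariant probability measure $\nu$.

Run paired solutions from arbitrary $z,\tilde z$. By \eqref{mom} and Foster's criterion, the pair almost surely visits a fixed ball at infinitely many integer times. From this ball, with probability bounded below, it reaches the set $\{\al=\wdt\al=1,\ |X-\wdt X|\le h\}$ after a fixed integer time. To see this, use Lemma~\ref{lem:basic}(iii) and \eqref{mom} for one unit of time, and then Lemma~\ref{lem:basic}(ii) on a long interval without clock points. So the set is reached almost surely. The Markov property at the first such integer time and \eqref{equi} give
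\[\limsup_{t\to\infty}|P_tf(z)-P_tf(\tilde z)|\le\e(h).\]
Let $h\to0$, and integrate in $\tilde z$ against $\nu$. \qed

\medskip
For the opposite direction, we use the following result of Berger, Hoffman, and Sidoravicius \cite[Theorem 1; the alphabet is specified in Section 2]{BHS}. Let $\M=\{1,2,3,4\}$ and $s>2$. There is a family of probability vectors $({\sf p}_j(a))_{j\in\M}$, indexed by $a=(a_1,a_2,\dots)\in\M^{\mathbb N}$, with three properties. All entries are at least some $\e>0$. The sequence
\[{\rm var}_n=\sup\{|{\sf p}(a)-{\sf p}(\tilde a)|:\ a_l=\tilde a_l\text{ for }l\le n\}\]
belongs to $\ell^s$. Finally, the chain that moves from $a$ to $ja=(j,a_1,a_2,\dots)$ with probability ${\sf p}_j(a)$ has more than one stationary law. We place this chain on a Cantor set, as Stenflo \cite{Sten} did with the example of \cite{BK}.

\begin{thm}\label{thm:counter}
Let $r=1$, $m=4$, $b=\sigma=0$, $\lambda=1$, and $\psi(x,i,\gamma)=(x+2i-2)/7$. For every $\vartheta\in(0,1/2)$, there is a bounded continuous $Q$ with $q_{ij}\ge1$ for $i\ne j$ and $\omega(h)=O((\log(1/h))^{-\vartheta})$ as $h\to0$, for which the system has more than one invariant probability measure. The system satisfies {\rm(A1)--(A3)} with every $\beta_i=-24/49$, and it is not asymptotically stable in distribution.
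\end{thm}

\para{Proof.} Take $s=1/\vartheta$. Since ${\rm var}_n$ is nonincreasing, ${\rm var}_n\le Kn^{-\vartheta}$. Put $\iota(a)=\sum_{n\ge1}(2a_n-2)7^{-n}\in[0,1]$. A jump in regime $j$ sends $\iota(a)$ to $\iota(ja)$. Sequences that first differ in place $n$ have images at least $7^{-n}$ apart. On the range of $\iota$, define
\[R_j(\iota(a))=(2/\e)\,{\sf p}_j(a)-I_{\{a_1=j\}}\ge1.\]
These functions have modulus of continuity at most $K(2+\log(1/h))^{-\vartheta}$, which is concave on $(0,1]$. Extend them affinely across the gaps and by constants outside $[0,1]$. By concavity, the modulus bound increases by a factor of at most $3$. Set $q_{ij}=R_j$ for $i\ne j$.

Between jumps, $X$ is constant. The regime is resampled at rate $\bar R=\sum_jR_j=2/\e-1$ from the distribution $R_j(X)/\bar R$. Starting from $(\iota(a),a_1)$, the regime at the next jump is therefore $j$ with probability
\[\frac{I_{\{a_1=j\}}+R_j(\iota(a))}{1+\bar R}={\sf p}_j(a).\]
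The state after that jump is $(\iota(ja),j)$. Hence each stationary law $\mu$ of the symbolic chain gives a law $\bar\mu$ that is stationary for the process observed just after its jumps.

Let $T_1$ be the first jump time, and define $\nu_\mu f=E_{\bar\mu}\int_0^{T_1}f(X(v),\al(v))dv$. This is a probability measure. It is invariant because
\[\nu_\mu P_tf-\nu_\mu f=E_{\bar\mu}\int_{T_1}^{T_1+t}f(X(v),\al(v))dv-E_{\bar\mu}\int_0^tf(X(v),\al(v))dv=0.\]
Its first marginal is the image of $\mu$ under the injective map $\iota$. Distinct laws $\mu$ thus give distinct invariant measures, which rules out stability in distribution. \qed

\section{Examples}\label{sec:exm}
The first example lies outside the reach of total variation ergodic theorems. The other two show the roles of our hypotheses.

\begin{exm}{\rm
Let $r=2$, $d=1$, $m=2$, and $\lambda=9/2$. Let $\gamma$ be uniform on $\{0,2\}$, and take
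\begin{gather*}
b(x,1)=(\sin x_2,0)',\qquad b(x,2)=(6x_1+\cos x_2,0)',\\
\sigma(x,1)=0,\qquad\sigma(x,2)=(\sin x_1,0)',\qquad\psi(x,i,\gamma)=\tfrac13(x_1,x_2+\gamma)'.
\end{gather*}
Suppose that $1/2\le q_{12}\le1$ and $11\le q_{21}\le12$. Then (A3) holds with $\beta=(-3/2,5)$, $\xi=(1,2)$, $p=1$, and $\kappa=1/2$. Condition (J2) holds, while (J1) fails. The invariant measure is unique for all Borel rates in these ranges, and the system is asymptotically stable in distribution for all continuous ones.

The $x_2$-marginal of $\nu$ is the Cantor distribution. From a given initial value, $X_2(t)$ takes only countably many values. Hence $\tv{P_t(z,\cdot)-\nu}=1$ for every $z$ and every $t$.}
\end{exm}

\begin{exm}{\rm
Keep the rates of Theorem~\ref{thm:counter}, and add the drift $b(x,1)=-\e x$ in one regime. For every $\e>0$, condition (J1) holds, so the system becomes asymptotically stable in distribution. Alternatively, keep $b=0$ and multiply each jump size by an independent uniform variable on $(0,1)$. Every regime still contracts and (J3) holds, so stability is again restored.}
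\end{exm}

\begin{exm}{\rm
Let $r=1$, $m=2$, $b(x,i)=-x$, and $\sigma=g=0$. Take $q_{12}=1+v(x)$ and $q_{21}=2-v(x)$, where $0\le v\le1$ and $v(0)=0$. The invariant measure gives mass $1/3$ to regime $2$. Starting from $(1,2)$,
\[P\{\al(t)=2\}-\tfrac13=\tfrac23e^{-3t}+\int_0^te^{-3(t-s)}v(e^{-s})ds.\]
For $v=I_{\{x\ne0\}}$, the right side tends to $1/3$. So continuity cannot be omitted from Theorem~\ref{thm:stab}. For $v(x)=\omega_0(|x|)$, with $\omega_0\le1$ a concave modulus of continuity, the right side is at least $\omega_0(e^{-t})/3$. So the last term of \eqref{rate} is needed, up to the values of the constants.}
\end{exm}

\section{Further Remarks}\label{sec:fur}
Under (A1)--(A3), several invariant measures can occur only when no regime contracts without its jumps and the jumps depend on the regime. Even then, uniqueness holds if the jumps have a continuous amplitude in the sense of (J3). Conditions (J1)--(J3) are sufficient rather than necessary, since the proofs use only the conclusion of Lemma~\ref{lem:link}(ii).

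Three questions are left open. The first is to characterize the coefficients for which all admissible Borel rates give uniqueness. The second is whether Theorems~\ref{thm:unique} and \ref{thm:stab} hold for coefficients that are merely Lipschitz, where our rank argument does not apply. The third is the borderline exponent $\vartheta=1/2$ for general jumps.

\end{document}
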